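# Jacobian regularization controls the true adversarial risk of deep ReLU networks at an optimal logarithmic rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobian regularization is an inexpensive substitute for adversarial training. Wu and Li (2024) gave generalization bounds for it, but their bounds concern a first-order surrogate of the robust loss and grow with the number of parameters. We bound the adversarial risk itself, at any fixed attack radius $\rho$, for ReLU networks of arbitrary width whose layer Frobenius norms have product at most $M$. The data need only be smooth at some scale $\tau>0$, as any distribution is after Gaussian noise is added. With a large weight $\lambda$ on the gradient norm, the adversarial risk exceeds the regularized training loss by $O(M\rho^2/(\tau\log\lambda))$ at fixed depth, plus a width-free statistical term. For networks with empirical Jacobian norm at most $r$, the worst-case gap between adversarial risk and training loss has exact order $M\rho^2/(\tau\log\min\{n,M^2/r^2\})$. The main tool is a dimension-free bound on the measure of neighborhoods of superlevel sets of a difference of convex functions.

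## 1. Introduction

Small input perturbations can change the predictions of accurate neural networks. For a perturbation set $\mathcal U$, this failure is measured by the adversarial risk

$$\tilde R(f)=\mathbb E\max_{v\in\mathcal U}\ell(f(x+v),y).$$

Adversarial training (Madry et al., 2018) approximates the inner maximum at each training point. Jacobian regularization (Jakubovitz and Giryes, 2018; Hoffman et al., 2019) penalizes the input derivative instead. For the cross entropy loss and for $\ell_2$ or $\ell_\infty$ attacks of size $\epsilon$, Wu and Li (2024) study the objectives

$$\hat R_{2n}=R_n+\beta\epsilon P_n\|\nabla f\|_F^2,\qquad \hat R_{\infty n}=R_n+\beta\epsilon P_n\|\nabla f\|_{1,1},\tag{1}$$

where $R_n$ is the training loss and $P_n$ is the sample mean. Their main theorems bound the Rademacher complexities of the loss class and the Jacobian class. The bounds have order $\sqrt{N_{\rm par}/n}$ times a power of the empirical Jacobian norm, where $N_{\rm par}$ counts the parameters.

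Those results compare (1) with its own expectation. The link to $\tilde R$ is a Taylor expansion whose remainder is dropped. A bound of order $\epsilon^2$ on that remainder would still not show that the regularizer produces robustness, because such a term stays fixed as the Jacobian shrinks and the sample grows. We ask whether small Jacobians at the training points force $\tilde R-R_n$ to vanish at a fixed radius, uniformly in width and dimension, and at what rate.

We make three contributions. First, we bound the adversarial risk by the gradient-regularized risk plus a dimension-free remainder that tends to zero as the regularization weight grows (Theorem 1). Second, we turn this into a bound in terms of the training objective, with no dependence on the widths or the number of classes (Theorem 2). It covers the minimizers of (1). Third, we prove a matching lower bound (Theorem 3), which determines the rate up to a factor linear in the depth (Corollary 1).

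**Notations.** We write $P$ for the population mean, $\|\cdot\|$ for the Euclidean norm, and $G$ for an independent standard Gaussian vector in $\mathbb R^d$. For a matrix, $\|A\|_F$, $\|A\|_{\rm op}$ and $\|A\|_{1,1}$ are the Frobenius, spectral and entrywise $\ell_1$ norms, and $|A|$ is the entrywise absolute value. The letters $c,C$ denote positive absolute constants. A density and its measure share a symbol.

## 2. Related works

**Adversarial training.** Yin et al. (2019), Mustafa et al. (2022) and Xiao et al. (2024) compare the adversarial risk with the empirical adversarial risk or a relaxation of it. The bounds of Wei and Ma (2020) involve a worst case over the perturbation set of each training point. These results need information about the network throughout those sets, which (1) does not provide.

**Jacobian or gradient regularization.** The certificate of Hein and Andriushchenko (2017) uses the largest gradient in a ball. That of Finlay and Oberman (2019) uses the gradient at the center, together with a linearization error that must be estimated separately. Gao et al. (2024) match robust optimization with gradient regularization for piecewise smooth losses and small radii, up to a higher-order remainder. Lunk et al. (2026) obtain a variational limit for two-layer networks as the radius tends to zero. We know of no earlier dimension-free bound in which the remainder vanishes at a fixed radius.

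The closest work is Wu and Li (2024). We do not use their complexity estimates. Their Lemma 5 treats the Jacobian norm as Lipschitz in the weights, which fails when a unit changes sign. For example, for $\sigma(w^\top x)$ at $x=(1,0)$, the weights $w=(\pm t,1)$ give norms $\sqrt{1+t^2}$ and $0$.

**Techniques.** ReLU networks are known to be differences of convex functions (Zhang et al., 2018), and Lemma 1 is a quantitative version using the control functions of Veselý and Zajíček (1989). The proof of Lemma 2 adapts the contact-set method of Alexandrov, Bakelman and Pucci (see Savin, 2007; Cabré, 2008). Its hypothesis on the density is the one used by Eldan and Lee (2018), and quadratic forms are bounded as in Hsu et al. (2012). Lemma 4 uses sup-norm covers as in Srebro et al. (2010) and Lei et al. (2019).

## 3. Problem setup

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)\in\mathbb R^d\times\{1,\dots,k\}$. The perturbation set $\mathcal U$ is a nonempty compact subset of the Euclidean ball of radius $\rho>0$. Thus $\rho=\epsilon$ for $\ell_2$ attacks and $\rho=\epsilon\sqrt d$ for $\ell_\infty$ attacks. Fix $B\ge\rho\sqrt d$ with $\mathbb E\exp(\|x\|^2/B^2)\le2$, and put $\bar x=(x,B)$.

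With $\sigma(t)=\max\{t,0\}$, a network of depth $L\ge2$ is

$$z_1=\theta_1\bar x,\qquad z_{l+1}=\theta_{l+1}\sigma(z_l),\qquad f(x)=z_L\in\mathbb R^k.$$

Let $\mathcal F_M$ contain all such networks, of all widths, with $\prod_l\|\theta_l\|_F\le M$. The last column of $\theta_1$ is a bias. The bias-free class of Wu and Li, defined by $\sum_l\|\theta_l\|_F^2\le R_\Theta^2$, lies in $\mathcal F_M$ for $M=(R_\Theta/\sqrt L)^L$.

The loss is the cross entropy $\ell(u,y)=\log\sum_je^{u_j}-u_y$. It is convex in $u$, and its gradient has $\ell_1$, $\ell_2$ and $\ell_\infty$ norms at most $2$, $\sqrt2$ and $1$. Write $F(x)=\ell(f(x),y)$, suppressing the label, so that $R(f)=PF$ and $R_n(f)=P_nF$.

Input gradients are computed by the chain rule with $\sigma'(t)=1\{t>0\}$. They are defined everywhere and equal the true gradients almost everywhere. We have

$$\|\nabla F\|\le\min\{\sqrt2\|\nabla f\|_F,\ \|\nabla f\|_{1,1}\}.\tag{2}$$

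**Assumption 1.** Conditionally on $y$ and on some latent variable, $x$ has a positive $C^2$ density $\mu$ with $\|\nabla^2\log\mu\|_{\rm op}\le\tau^{-2}$.

This holds for $x=x_0+\tau G$ with $(x_0,y)$ arbitrary, and $\tau$ may be much smaller than $\rho$.

Some assumption on the data is necessary. Suppose $x=\rho e_1$ and $y=2$ almost surely. The network $f=(\frac M2\sigma((e_2-e_1/2)^\top x),0)$ vanishes near the data, yet under $\ell_2$ attacks $\tilde R-R_n\ge M\rho/8$ for every $n$.

The empirical Rademacher complexity of a class is $\mathcal R_S=\mathbb E_\xi\sup_\varphi\frac1n\sum_i\xi_i\varphi(x_i,y_i)$, where the $\xi_i$ are independent uniform signs. Besides symmetrization, contraction and Dudley's integral, we use three known results.

**Proposition 1** (Golowich et al., 2018, Theorem 1). *On $n$ inputs of norm at most $b$, scalar bias-free ReLU networks of depth $L$ with Frobenius product at most $1$ have $\mathcal R_S\le(\sqrt{2L\log2}+1)b/\sqrt n$.*

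**Proposition 2** (Anthony and Bartlett, 1999, Theorem 12.8). *Let a class take values in $[-b,b]$, and let $0<\eta\le b$. On any $n$ points it has a sup-norm $\eta$-cover of log-cardinality at most $C(1+{\rm fat}_{\eta/4})\log^2(2nb/\eta)$, where ${\rm fat}$ is the fat-shattering dimension.*

**Proposition 3** (Pisier, 1986; Caffarelli, 2000). *If $-\nabla^2\log\mu\succeq\tau^{-2}I$ and $\varphi$ is Lipschitz, then $\mathbb E_\mu|\varphi-\mathbb E_\mu\varphi|\le\sqrt{\pi/2}\,\tau\,\mathbb E_\mu\|\nabla\varphi\|$.*

The last statement is Pisier's Gaussian inequality combined with Caffarelli's contraction theorem.

## 4. Main results

### 4.1. Robust risk and Jacobian regularization

Write $D\varphi(x,v)=\varphi(x+v)-\varphi(x)-\nabla\varphi(x)^\top v$ for the linearization error. Call $\varphi$ *$(K,W)$-Lipschitz* if $|\varphi(x)-\varphi(x')|\le K\|W(x-x')\|$ for all $x,x'$. The matrix $W$ always satisfies $\|W\|_F\le1$. We begin by splitting the loss into convex parts.

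**Lemma 1.** *Let $f\in\mathcal F_M$ and $K=\sqrt2LM$. There are a matrix $W$ and a decomposition $F=g-h$ such that $F,g,h$ are $(K,W)$-Lipschitz and $Dg,Dh\ge0$ everywhere. In particular, $g$ and $h$ are convex. The function $h$ is a sum of $L-1$ scalar networks of depth at most $L$, each with Frobenius product at most $\sqrt2M$.*

The next lemma is the central step. It says that if $F$ very rarely exceeds a level, then an attacker can rarely reach a slightly higher level.

**Lemma 2.** *Let $\mu$ be a positive $C^1$ probability density on $\mathbb R^d$. Suppose that $\psi=-\tau\nabla\log\mu$ satisfies*

$$\log\mu(x+v)\ge\log\mu(x)-\frac{\psi(x)^\top v}{\tau}-\frac{\|v\|^2}{2\tau^2}\qquad\text{for all }x,v.\tag{3}$$

*Let $F$ be any difference of two convex $(K,W)$-Lipschitz functions, with $K>0$. For $m\ge\max\{8,(\rho/\tau)^3\}$, put $\Delta=K\rho^2/(\tau m)$ and $J=\lceil\log_4(\tau m/\rho)\rceil$. Then for every $t\in\mathbb R$,*

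$$\mu\Big\{x:\max_{\|v\|\le\rho}F(x+v)\ge t\Big\}\le e^{320m}\,\mu\{F>t-4\Delta\}+2Je^{-m/J}.$$

A plain volume comparison would lose a factor exponential in $d$. Our proof replaces the attack by a weighted average of $J$ penalized attacks, optimized jointly. The $j$th attack can collapse only a limited number of directions, and these numbers sum to $O(m)$. The averaged attack is therefore almost as strong as the original one, but it compresses measure by at most $e^{O(m)}$.

We also compare gradients with finite differences. For $s>0$, let $V=s\sqrt{\pi/2}\,G$ and define

$$\chi_s(x)=\mathbb E_V|F(x+V)-F(x)|,\qquad \kappa_s(x)=\mathbb E_V(g+h)(x+V)-(g+h)(x).$$

**Lemma 3.** *For $f\in\mathcal F_M$, at every point,*

$$\big|\chi_s-s\|\nabla F\|\big|\le\kappa_s,\qquad \max_{\|v\|\le s}|DF(\cdot,v)|\le2\kappa_s.$$

*Under Assumption 1, $P\kappa_s\le2Ks^2/\tau$.*

For a sufficiently large absolute constant $C_0$, set

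$$\log\lambda_0=C_0\big[(\rho/\tau)^3+\log^2(2+\tau/\rho)\big],\qquad \vartheta(\lambda)=\begin{cases}1,&1\le\lambda<\lambda_0,\\ 1/\log\lambda,&\lambda\ge\lambda_0.\end{cases}$$

**Theorem 1.** *Under Assumption 1, for every $f\in\mathcal F_M$ and every $\lambda\ge1$,*

$$\tilde R(f)\le R(f)+\lambda\rho\,P\|\nabla F\|+\frac{CLM\rho^2}{\tau}\,\vartheta(\lambda).$$

At a given Euclidean radius $\rho$, neither $\lambda_0$ nor the remainder depends on the dimension, the widths or the number of classes.

### 4.2. Generalization gap of the robust risk

The next lemma bounds the complexity of the loss class without counting parameters or outputs.

**Lemma 4.** *With $b=\max_i\|\bar x_i\|$, the class $\{F:f\in\mathcal F_M\}$ has $\mathcal R_S\le CMb\sqrt{L/n}\,\log^2(2n)$.*

Lemma 3 lets us replace the discontinuous Jacobian class by the class $\{\chi_s-\kappa_s\}$, which involves only function values. This gives the main theorem.

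**Theorem 2.** *Let Assumption 1 hold, and fix $\lambda\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F_M$ satisfies*

$$\tilde R(f)\le R_n(f)+\lambda\rho\,P_n\|\nabla F\|+\mathcal E_n(\lambda),$$

*where*

$$\mathcal E_n(\lambda)=\frac{CLM\rho^2}{\tau}\,\vartheta(\lambda)+\frac{C\lambda^2}{\vartheta(\lambda)}\cdot\frac{MB}{\sqrt n}\Big(L^{3/2}\log^{5/2}(2n)+L\sqrt{\log(1/\delta)}\Big).$$

Combine this with (2) and the inequality $\sqrt2\lambda a\le\beta a^2+\lambda^2/(2\beta)$. For the objectives (1), under $\ell_2$ and $\ell_\infty$ attacks respectively, we obtain

$$\tilde R\le\hat R_{2n}+\frac{\epsilon\lambda^2}{2\beta}+\mathcal E_n(\lambda),\qquad\quad \tilde R\le\hat R_{\infty n}+\mathcal E_n(\beta/\sqrt d)\quad(\beta\ge\sqrt d).$$

These bounds hold uniformly over a class fixed in advance. The Jacobian norm may therefore be measured after training, and training points may lie on activation boundaries.

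### 4.3. Optimality of the rate

A network can be flat near almost all of the data and still be attacked at most data points.

**Theorem 3.** *Let $k=2$, $L\ge3$ and $d\ge\max\{C,\rho^2/\tau^2\}$. Suppose $\mathcal U$ contains the cube $[-\rho/\sqrt d,\rho/\sqrt d]^d$, as it does for $\ell_2$ and $\ell_\infty$ attacks. There are a distribution with $x\sim N(x_*,\tau^2I)$ and $\|x_*\|\le2\tau\sqrt d$, and a bias-free network $f^*\in\mathcal F_M$, such that*

$$\Pr\{f^*\text{ vanishes in a neighborhood of }x\}\ge1-e^{-cd},\qquad \tilde R(f^*)\ge\log2+\frac{cM\rho^2}{\tau d}.$$

The zero network has loss $\log2$ everywhere. When $d$ is a large multiple of $\log n$, it agrees with $f^*$ near all training points with high probability. No penalty on values or derivatives at those points can then tell the two apart.

**Corollary 1.** *Let $r\ge0$ and $\bar n=\min\{n,M^2/r^2\}$. Suppose $\bar n$ exceeds a threshold that depends only on $\rho/\tau$, $L$ and $\delta$.*

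*(i) Let Assumption 1 hold with $B\le\tau n^{1/4}$. With probability at least $1-\delta$, every $f\in\mathcal F_M$ with $P_n\|\nabla f\|_F^2\le r^2$ or $P_n\|\nabla f\|_{1,1}\le r$ satisfies*

$$\tilde R(f)-R_n(f)\le\frac{CLM\rho^2}{\tau\log\bar n}.$$

*(ii) Let $L\ge3$, and consider $\ell_2$ or $\ell_\infty$ attacks of Euclidean radius $\rho$. In some dimension there are a distribution satisfying the hypotheses of (i) and a bias-free $f^*\in\mathcal F_M$ with the following property. With probability at least $1-\delta$, $f^*$ meets both Jacobian constraints and*

$$\tilde R(f^*)-R_n(f^*)\ge\frac{cM\rho^2}{\tau\log\bar n}.$$

The two constraints define the classes $\mathcal F_{r_2}$ and $\mathcal F_{r_1}$ of Wu and Li, with $r_2=r^2$ and $r_1=r$. After its layers are rescaled, $f^*$ lies in their Frobenius ball. Their surrogate bounds depend on the weight norms only through a logarithm. Part (ii) shows that a width-free bound for the true risk needs the factor $M$, and that it cannot decay polynomially in $n$ uniformly in the dimension.

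## 5. Conclusion

For smooth data and bounded weight norms, small Jacobians at the training points control the true adversarial risk at any fixed radius and any width. The worst-case gap decays as the reciprocal of a logarithm, and this order is exact at fixed depth. We have not optimized the constants, which are large. The best threshold $\lambda_0$ and the necessity of the factor $L$ remain open.

## Appendix A. Proofs

### Proof of Lemma 1

Define vector-valued functions by

$$c_1=0,\qquad \bar c_l=c_l+\sigma(z_l)-z_l,\qquad c_{l+1}=|\theta_{l+1}|\bar c_l.$$

We claim that $|Dz_l|\le Dc_l$ and $|D\sigma(z_l)|\le D\bar c_l$ coordinatewise. The first inequality holds for $l=1$. Assume it for $l$. Convexity of $\sigma$ gives $D\sigma(z_l)\ge\sigma'(z_l)Dz_l$, so

$$D\bar c_l-D\sigma(z_l)=Dc_l-Dz_l\ge0,\qquad D\bar c_l+D\sigma(z_l)\ge Dc_l+(2\sigma'(z_l)-1)Dz_l\ge0.$$

This is the second inequality. Multiplying it by $|\theta_{l+1}|$ gives the first one for $l+1$.

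Let $\alpha_{L-1}$ be $\sqrt2$ times the vector of column norms of $\theta_L$, and let $\alpha_l=|\theta_{l+1}|^\top\alpha_{l+1}$ for $l<L-1$. Put

$$h=\alpha_{L-1}^\top\bar c_{L-1}=\sum_{l<L}\alpha_l^\top(\sigma(z_l)-z_l),\qquad g=F+h.$$

The claim gives $\sqrt2\|Df\|\le Dh$. Convexity of the loss gives $DF\ge-\sqrt2\|Df\|$. Hence $Dh\ge0$ and $Dg\ge0$. Both functions have a supporting affine function at every point, so they are convex.

Since $\sigma(z)-z=\sigma(-z)$ and $\|\alpha_l\|\le\sqrt2\prod_{i>l}\|\theta_i\|_F$, each summand of $h$ is a network with Frobenius product at most $\sqrt2M$. Let $W$ consist of the first $d$ columns of $\theta_1/\|\theta_1\|_F$, with $W=0$ if $\theta_1=0$. Then $F$ and each summand of $h$ are $(\sqrt2M,W)$-Lipschitz. ∎

### Proof of Lemma 2

Let $\mathcal B$ be the closed set on the left side of the inequality.

**Step 1: truncation and parameters.** Write $F=g-h$. Replace the pair $(g,h)$ by $(g-t,\max\{h,g-t\})$, whose difference is $\min\{F-t,0\}$. Then convolve both functions with a narrow, smooth, compactly supported probability density. We may thus assume that $g,h$ are smooth, convex and $(K,W)$-Lipschitz, and that $\varphi=g-h$ satisfies

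$$\varphi\le0,\qquad|\varphi-\min\{F-t,0\}|\le\Delta/4.$$

Every gradient of $g$ or $h$ has the form $W^\top b$ with $\|b\|\le K$.

Put $w_J=4^{-J}$, and for $0\le j<J$ put

$$w_j=\tfrac34\,4^{-j},\qquad a_j=\frac{\tau m}{K2^j},\qquad m_j=m\Big(2^{-j}+2^{j-J}+\frac1J\Big).$$

All sums over $j$ below run over $0\le j<J$. The assumption on $m$ gives $\tau m/\rho\ge4$, and

$$w_J+\sum_jw_j=1,\quad w_J\le\frac\rho{\tau m},\quad 2^J\rho^2\le2\tau^2m,\quad \frac mJ\le m_j\le3m,\quad\sum_jm_j\le4m.$$

**Step 2: the averaged attack.** For $u=(u_0,\dots,u_{J-1})\in(\mathbb R^d)^J$, write $\bar u=w_Jx+\sum_jw_ju_j$ and

$$O_x(u)=g(\bar u)-w_Jh(x)-\sum_jw_j\Big[h(u_j)+\frac{\|u_j-x\|^2}{2a_j}\Big].$$

The maximum of $O_x$ is attained because $g$ and $h$ are Lipschitz. Let $p_j$ be the inverse of the diffeomorphism ${\rm id}+a_j\nabla h$, and define

$$T(x,\zeta)=w_Jx+\sum_jw_jp_j(x+a_j\zeta).$$

The derivative $\partial_xT$ is symmetric and at least $w_JI$. So $T(\cdot,\zeta)$ is strongly monotone and is a diffeomorphism of $\mathbb R^d$. We can therefore define smooth maps $S,Z_j,u_j$ on $\mathbb R^d$ by

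$$T(S(z),\nabla g(z))=z,\qquad Z_j(z)=S(z)+a_j\nabla g(z),\qquad u_j(z)=p_j(Z_j(z)).\tag{4}$$

Let $\Gamma$ be the closed set of points $z$ for which $(u_j(z))_j$ maximizes $O_{S(z)}$. If $u$ maximizes $O_x$ and $z=\bar u$, the first-order conditions read

$$u_j-x=a_j(\nabla g(z)-\nabla h(u_j)).\tag{5}$$

They imply $x=S(z)$ and $u_j=u_j(z)$. Hence $S(\Gamma)=\mathbb R^d$.

Suppose $z\in\Gamma$ and $x=S(z)\in\mathcal B$. Choose $\|v\|\le\rho$ with $F(x+v)\ge t$, and test $O_x$ with all arguments equal to $x+v$. This gives

$$\max O_x\ge\varphi(x+v)-2Kw_J\rho-\sum_j\frac{w_j\rho^2}{2a_j}\ge-\frac\Delta4-2\Delta-\frac{3\Delta}4=-3\Delta.$$

By convexity of $h$, we also have $\max O_x\le\varphi(z)-\sum_jw_j\|u_j(z)-x\|^2/(2a_j)$. Since $\varphi\le0$, it follows that

$$F(z)>t-4\Delta,\qquad\|u_j(z)-x\|^2\le8\rho^22^j\le16\tau^2m_j.\tag{6}$$

**Step 3: each $Z_j$ is injective on $\Gamma$.** Let $\Phi(x,\zeta)$ be the maximum of $O_x$ after $g(\bar u)$ is replaced by $\zeta^\top\bar u$. The maximizer is $u_j=p_j(x+a_j\zeta)$, so $\nabla_\zeta\Phi=T$.

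Take $z,z'\in\Gamma$, with images $x,x'$ under $S$ and $\zeta,\zeta'$ under $\nabla g$. Convexity of $g$ gives

$$g(z)-\zeta^\top z+\Phi(x,\zeta)=\max O_x\ge g(z')-\zeta'^\top z'+\Phi(x,\zeta').$$

Add the same inequality with the two points exchanged. With $\zeta_s=\zeta'+s(\zeta-\zeta')$, we get

$$\int_0^1(\zeta-\zeta')^\top\big[T(x,\zeta_s)-T(x',\zeta_s)\big]\,ds\ge0.$$

If $Z_j(z)=Z_j(z')$, then $\zeta-\zeta'=-(x-x')/a_j$, and the integral is at most $-w_J\|x-x'\|^2/a_j$. Thus $x=x'$ and $\zeta=\zeta'$, and (4) gives $z=z'$.

**Step 4: determinants.** At $z\in\Gamma$, put

$$H=\nabla^2g(z),\qquad A_j=\nabla^2h(u_j(z)),\qquad Q_j=(I+a_jA_j)^{-1},\qquad N_j={\rm tr}(I-Q_j),$$

$$Q=w_JI+\sum_jw_jQ_j,\qquad U=\sum_jw_ja_jQ_j.$$

For $\nu\in\mathbb R^d$, the second variation of $O_{S(z)}$ in the direction $(a_jQ_j\nu)_j$ is $\nu^\top(UHU-U)\nu$. It is nonpositive and $U\succ0$. Hence $U^{1/2}HU^{1/2}\preceq I$, or equivalently $H^{1/2}UH^{1/2}\preceq I$.

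Differentiating (4) gives $Q\nabla S=I-UH$ and $Q\nabla Z_j=I-UH+a_jQH$. Therefore

$$\det\nabla S=\frac{\det(I-H^{1/2}UH^{1/2})}{\det Q},\qquad \det\nabla Z_j=\frac{\det(I-H^{1/2}UH^{1/2}+a_jH^{1/2}QH^{1/2})}{\det Q}.$$

To bound $\det Q$, set $Q^{(J)}=I$ and $Q^{(j)}=\frac34Q_j+\frac14Q^{(j+1)}$, so that $Q^{(0)}=Q$. Since $0\prec Q^{(j+1)}\preceq I$ and $1+3q\ge4^q$ on $[0,1]$,

$$\frac{\det Q^{(j)}}{\det Q^{(j+1)}}=4^{-d}\det\big(I+3Q_j^{1/2}(Q^{(j+1)})^{-1}Q_j^{1/2}\big)\ge4^{-d}\det(I+3Q_j)\ge4^{-N_j}.$$

We conclude that on $\Gamma$,

$$0\le\det\nabla S\le4^{\sum_jN_j},\qquad\det\nabla Z_j\ge\det\nabla S.\tag{7}$$

We will bound $N_j$ with a map that expands volume when $N_j$ is large. Let

$$\Pi_j=(I+m_jW^\top W)^{-1},\qquad\Theta_j(z)=u_j(z)+e\,a_j\Pi_j\nabla h(u_j(z)).$$

The map $u\mapsto\Pi_j^{-1}u+ea_j\nabla h(u)$ is strictly monotone. By Step 3, $\Theta_j$ is therefore injective on $\Gamma$. Moreover $\det\Pi_j\ge e^{-m_j}$ and $\Pi_j^{-1}\succeq I$, so

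$$\det(I+ea_j\Pi_jA_j)\det Q_j\ge e^{-m_j}\det(I+ea_jA_j)\det Q_j=e^{-m_j}\det\big(Q_j+e(I-Q_j)\big)\ge e^{N_j-m_j}.$$

The last step uses $q+e(1-q)\ge e^{1-q}$ on $[0,1]$. The chain rule and (7) now give

$$\det\nabla\Theta_j\ge e^{N_j-m_j}\det\nabla S\quad\text{on }\Gamma.\tag{8}$$

**Step 5: densities.** Exponentiating (3) and integrating in $x$ gives

$$\mathbb E_\mu e^{\psi^\top v}\le e^{\|v\|^2/2}\qquad\text{for all }v.\tag{9}$$

Put $E_j=I-\Pi_j$. Then $0\preceq E_j\preceq I$ and ${\rm tr}\,E_j\le m_j$. Averaging (9) over $v=(E_j/2)^{1/2}G$ yields

$$\mathbb E_\mu e^{\psi^\top E_j\psi/4}\le\det(I-E_j/2)^{-1/2}\le e^{m_j/2}.$$

By Markov's inequality, the set $\mathcal A=\{x:\psi^\top E_j\psi\le9m_j\text{ for all }j\}$ satisfies $\mu(\mathcal A^c)\le Je^{-m/J}$. Since $m_j\Pi_jW^\top W\Pi_j=\Pi_jE_j\preceq E_j$, on $\mathcal A$ we have

$$\|W\Pi_j\psi\|\le3,\qquad\|E_j\psi\|\le3\sqrt{m_j}.$$

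Let $\Gamma_0=\Gamma\cap S^{-1}(\mathcal A\cap\mathcal B)$. Fix $z\in\Gamma_0$, and write $x=S(z)$ and $\psi=\psi(x)$. By (5), $u_j-x=W^\top b$ for some $\|b\|\le2\tau m_j$. Splitting $I=\Pi_j+E_j$ and using (6),

$$|\psi^\top(u_j-x)|\le\|b\|\,\|W\Pi_j\psi\|+\|u_j-x\|\,\|E_j\psi\|\le18\tau m_j.$$

Similarly, $\Theta_j-u_j=\Pi_jW^\top b'$ with $\|b'\|\le e\tau m_j$. Since $\|\Pi_jW^\top\|_{\rm op}\le1/(2\sqrt{m_j})$,

$$|\psi^\top(\Theta_j-u_j)|\le3e\tau m_j,\qquad\|\Theta_j-u_j\|\le\tfrac e2\tau\sqrt{m_j}.$$

Apply (3) to the displacements $\Theta_j-x$ and $z-x=\sum_jw_j(u_j-x)$. For the first, $18+3e+\frac12(4+\frac e2)^2<41$. For the second, convexity bounds the drop in log-density by $\max_j26m_j\le78m$. Thus on $\Gamma_0$,

$$\mu(\Theta_j(z))\ge e^{-41m_j}\mu(S(z)),\qquad\mu(z)\ge e^{-78m}\mu(S(z)).\tag{10}$$

**Step 6: integration.** By the area formula, $\mu(S(\Gamma'))\le\int_{\Gamma'}\mu(S)\det\nabla S\,dz$ for every Borel set $\Gamma'\subset\Gamma$. By (8), (10) and the injectivity of $\Theta_j$,

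$$\int_{\Gamma_0}e^{N_j}\mu(S)\det\nabla S\,dz\le e^{42m_j}\int_{\Gamma_0}\mu(\Theta_j)\det\nabla\Theta_j\,dz\le e^{42m_j}.$$

So $S(\Gamma_0\cap\{N_j>43m_j\})$ has measure at most $e^{-m_j}\le e^{-m/J}$.

Let $\Gamma_1$ be the part of $\Gamma_0$ where $N_j\le43m_j$ for all $j$. By (7), (10) and (6),

$$\mu(S(\Gamma_1))\le4^{172m}e^{78m}\mu(\Gamma_1)\le e^{320m}\mu\{F>t-4\Delta\}.$$

Since $\mathcal A\cap\mathcal B=S(\Gamma_0)$, adding the measures of $\mathcal A^c$ and of the $J$ exceptional images proves the lemma. ∎

### Proof of Lemma 3

Fix $x$ and let $\varphi(v)=D(g+h)(x,v)$. This function is convex, it dominates $|DF(x,v)|$, and $\mathbb E\varphi(V)=\kappa_s(x)$. Since $\mathbb E|\zeta^\top V|=s\|\zeta\|$ for every $\zeta$, the first inequality follows.

For $\|v\|\le s$, take a subgradient $\zeta$ of $\varphi$ at $v$, and put $a=\varphi(v)-\zeta^\top v$. Then $\varphi(V)\ge(a+\zeta^\top V)_+$. By symmetry of $V$,

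$$2\mathbb E\varphi(V)\ge a+\mathbb E|\zeta^\top V|=a+s\|\zeta\|\ge\varphi(v).$$

This proves the second inequality.

For the last claim, condition as in Assumption 1. Then (3) and (9) hold, so $\mathbb E_\mu\psi\psi^\top\preceq I$. The function $q_t(x)=\mathbb E(g+h)(x+\sqrt tG)$ is $(2K,W)$-Lipschitz and has bounded Hessian for $t>0$. The heat equation and integration by parts give

$$\frac d{dt}\mathbb E_\mu q_t=\frac1{2\tau}\mathbb E_\mu[\psi^\top\nabla q_t]\le\frac K\tau\mathbb E_\mu\|W\psi\|\le\frac K\tau.$$

Integrate over $0<t<\pi s^2/2$ and remove the conditioning. ∎

### Proof of Theorem 1

For $\lambda<\lambda_0$, apply Lemma 3 with $s=\rho$. Now let $\lambda\ge\lambda_0$.

Condition on the label, the latent variable and $x+\tau G/\sqrt2$. The resulting density $\mu$ of $x$ satisfies

$$\tau^{-2}I\preceq-\nabla^2\log\mu\preceq3\tau^{-2}I.$$

Thus (3) holds with $\tau_1=\tau/\sqrt3$ in place of $\tau$. Write $\bar F=\mathbb E_\mu F$ and $\gamma=\mathbb E_\mu\|\nabla F\|$. Proposition 3 gives $\mathbb E_\mu(F-\bar F)_+\le\tau\gamma$.

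Take

$$m=\frac{\log\lambda}{321},\qquad A=\frac{\tau_1m}\rho,\qquad\Delta=\frac{K\rho}A,\qquad J=\lceil\log_4A\rceil.$$

If $C_0$ is large, then $m$ satisfies the hypothesis of Lemma 2 for $\tau_1$. Enlarging $C_0$, we also have $\log A\le\sqrt m/4$ and $J\le\sqrt m/2$, and hence

$$2JAe^{-m/J}\le1,\qquad\frac\tau\rho\big(1+Ae^{320m}\big)\le4A^2e^{320m}\le\lambda.$$

Apply Lemmas 1 and 2 with $t=\bar F+5\Delta$, and let $\mathcal B$ be the set in Lemma 2. Markov's inequality gives

$$\mu(\mathcal B)\le e^{320m}\tau\gamma/\Delta+2Je^{-m/J}.$$

Since $F$ is $K$-Lipschitz, at every point

$$\max_{\|v\|\le\rho}F(x+v)\le\bar F+5\Delta+(F(x)-\bar F)_++K\rho\,1_{\mathcal B}(x).$$

The $\mu$-mean of the right side is at most

$$\bar F+5\Delta+\tau\gamma\big(1+Ae^{320m}\big)+2JAe^{-m/J}\Delta\le\bar F+6\Delta+\lambda\rho\gamma.$$

Finally $\Delta\le CLM\rho^2/(\tau\log\lambda)$. Averaging over the conditioning variables completes the proof. ∎

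### Proof of Lemma 4

Let $\mathcal N$ be the scalar class of Proposition 1, restricted to the points $\bar x_i$. It is bounded by $b$ and closed under multiplication by numbers in $[-1,1]$. On an $\eta$-shattered set its Rademacher complexity is at least $\eta$, so ${\rm fat}_\eta(\mathcal N)\le CLb^2/\eta^2$.

The outputs of $f\in\mathcal F_M$ satisfy $f_j\in M_j\mathcal N$ with $\sum_jM_j^2\le M^2$. Fix $\eta\in[Mb/\sqrt n,Mb]$ and put $A=(Mb/\eta)^2\le n$. Let $q_j=\lceil M_jb/\eta\rceil$ if $M_jb>\eta$, and let $q_j=0$ otherwise. Then $\sum_jq_j^2\le4A$, and at most $n$ of the $q_j$ are nonzero.

Permuting the outputs whose indices are not sample labels does not change the sample losses. We may therefore assume that $q$ is supported on a fixed set of at most $2n$ indices. This leaves at most $(2n+1)^{4A}$ possible vectors $q$.

If $q_j=0$, approximate $f_j$ by zero. Otherwise $f_j\in(q_j\eta/b)\mathcal N$, and by Proposition 2 this class has a sup-norm $\eta$-cover of log-cardinality at most $CLq_j^2\log^2(2n)$.

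The loss is $2$-Lipschitz in the sup norm. So the loss class has a $2\eta$-cover of log-cardinality at most $CL(Mb/\eta)^2\log^2(2n)$. Also $|F-\log k|\le\sqrt2Mb$ on the sample. Dudley's integral gives

$$\mathcal R_S\le\frac{CMb}{\sqrt n}\Big(1+\sqrt L\log(2n)\int_{Mb/\sqrt n}^{Mb}\frac{d\eta}\eta\Big)\le CMb\sqrt{L/n}\,\log^2(2n).\qquad∎$$

### Proof of Theorem 2

Set $s=\rho\vartheta(\lambda)/\lambda\le\rho$, and define

$$Y_1=\sup_{f\in\mathcal F_M}(P-P_n)F,\qquad Y_2=\sup_{f\in\mathcal F_M}(P-P_n)(\chi_s-\kappa_s).$$

Both are nonnegative, because the zero network belongs to $\mathcal F_M$. Lemma 3 gives

$$sP\|\nabla F\|\le P(\chi_s-\kappa_s)+2P\kappa_s\le sP_n\|\nabla F\|+Y_2+4Ks^2/\tau.$$

Insert this in Theorem 1. Since $\lambda\rho/s=\lambda^2/\vartheta(\lambda)\ge1$,

$$\tilde R(f)\le R_n(f)+\lambda\rho P_n\|\nabla F\|+\frac{CLM\rho^2}\tau\vartheta(\lambda)+\frac{\lambda^2}{\vartheta(\lambda)}(Y_1+Y_2).$$

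To bound $\mathbb EY_2$, attach an independent copy $V_i$ of $V$ to each sample point. By Jensen's inequality and symmetrization, it suffices to bound the Rademacher complexity of the functions

$$|F(x+V)-F(x)|-F(x+V)+F(x)-2h(x+V)+2h(x).$$

Contraction removes the absolute value. Lemma 4 bounds the terms involving $F$, and it also bounds $\mathbb EY_1$. Proposition 1 bounds each of the $L-1$ summands of $h$. Since $s\sqrt d\le B$, we have $\mathbb E\max_i(\|\bar x_i\|+\|V_i\|)\le CB\sqrt{\log(2n)}$. Hence

$$\mathbb E(Y_1+Y_2)\le CL^{3/2}MB\log^{5/2}(2n)/\sqrt n.$$

Finally, $|F-\log k|\le\sqrt2M\|\bar x\|$ and $|\chi_s-\kappa_s|\le4Ks$. So the $i$th Doob martingale difference of $Y_1+Y_2$ is at most $CM(LB+\|x_i\|)/n$ in absolute value. It is therefore conditionally sub-Gaussian with parameter $CLMB/n$. Multiplying the conditional moment generating functions shows that, with probability at least $1-\delta$,

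$$Y_1+Y_2\le\mathbb E(Y_1+Y_2)+CLMB\sqrt{\log(1/\delta)/n}.\qquad∎$$

### Proof of Theorem 3

Put $m=d-1$ and write $x=(x^0,\dots,x^m)$. Take $x_*=(2\tau\sqrt m,0,\dots,0)$ and $y=2$. Then $u=x^0/\sqrt m$ lies in $[\tau,3\tau]$ except with probability $2e^{-m/2}$.

Let $q=\lceil2\tau\sqrt d/\rho\rceil\le3\tau\sqrt d/\rho$. For $1\le j\le m$, define

$$s_j=\sigma(x^j)+2\sum_{i=1}^{2q-1}(-1)^i\sigma\Big(x^j-\frac{iu}{2q}\Big)+\sigma(x^j-u).$$

When $u>0$, this is the distance from $x^j$ to $(u/q)\mathbb Z$ if $x^j\in[0,u]$, and it is zero otherwise. Set

$$\phi=\frac{\sigma(u)}{5000\,q}-\frac1m\sum_js_j,\qquad f^*=\Big(\frac M{6q}\sigma(\phi),\,0\Big).$$

Writing $\phi=\sum_ia_i\sigma(w_i^\top x)$, we have $\sum_i|a_i|\|w_i\|\le6q$. Rescale each unit so that $|a_i|=\|w_i\|$. The Frobenius product of the first two layers is then at most $6q$. Adding layers of width one if $L>3$, we get $f^*\in\mathcal F_M$.

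Condition on $u\in[\tau,3\tau]$. The set of $x^j$ with $s_j\ge u/(4q)$ has length $u/2$ and lies in $[0,3\tau]$. Its probability is at least $e^{-9/2}/(2\sqrt{2\pi})>1/500$. By Chernoff's bound, at least $m/1000$ coordinates lie in this set, except with probability $e^{-m/4000}$. In that case $\phi(x)<0$, so $f^*$ vanishes near $x$. This proves the first assertion.

Whenever $u\in[\tau,3\tau]$, the attacker can make every $s_j$ zero by moving each $x^j$ by at most $u/(2q)\le\rho/\sqrt d$. The first output then becomes at least $M\tau/(30000\,q^2)$. That output is always nonnegative, and $\log(1+e^a)\ge\log2+a/2$. Therefore

$$\tilde R(f^*)-\log2\ge\frac{cM\tau}{q^2}\ge\frac{cM\rho^2}{9\tau d}.\qquad∎$$

### Proof of Corollary 1

(i) Apply Theorem 2 with $\lambda=\bar n^{1/16}$, which exceeds $\lambda_0$ for large $\bar n$. By (2) and $r\le M/\sqrt{\bar n}$, the gradient term is at most $\sqrt2M\rho\,\bar n^{-7/16}$. The second term of $\mathcal E_n(\lambda)$ is at most $C_{L,\delta}M\tau n^{-1/8}\log^{7/2}(2n)$, where $C_{L,\delta}$ depends only on $L$ and $\delta$. For large $\bar n$, both are smaller than $M\rho^2/(\tau\log\bar n)$.

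(ii) Apply Theorem 3 with $d=\lceil C\log\bar n\rceil$, where $C$ is chosen so that $e^{-cd}\le\bar n^{-2}$. Assumption 1 holds, and we may take $B=C(\tau+\rho)\sqrt d$, which is at most $\tau n^{1/4}$ for large $\bar n$. Everywhere,

$$\|\nabla f^*\|_F\le M,\qquad\|\nabla f^*\|_{1,1}\le\sqrt dM,\qquad0\le F-\log2\le M\|x\|.$$

All three quantities vanish outside an event of probability at most $\bar n^{-2}$.

If $\bar n=n$, then with probability at least $1-1/n$ they vanish at every training point, and the claim follows. Otherwise $r=M/\sqrt{\bar n}$, and

$$\mathbb EP_n\|\nabla f^*\|_F^2\le\frac{r^2}{\bar n},\qquad\mathbb EP_n\|\nabla f^*\|_{1,1}\le\frac{r\sqrt d}{\bar n^{3/2}},\qquad\mathbb E\big(R_n(f^*)-\log2\big)\le\frac{MB}{\bar n}.$$

Markov's inequality and the lower bound on $\tilde R(f^*)$ give the claim for large $\bar n$. ∎

## References

- Anthony, M., Bartlett, P. L., 1999. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
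- Cabré, X., 2008. Elliptic PDE's in probability and geometry: symmetry and regularity of solutions. *Discrete Contin. Dyn. Syst.* 20.
- Caffarelli, L. A., 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Eldan, R., Lee, J. R., 2018. Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.* 167.
- Finlay, C., Oberman, A. M., 2019. Scaleable input gradient regularization for adversarial robustness. arXiv:1905.11468.
- Gao, R., Chen, X., Kleywegt, A. J., 2024. Wasserstein distributionally robust optimization and variation regularization. *Oper. Res.* 72.
- Golowich, N., Rakhlin, A., Shamir, O., 2018. Size-independent sample complexity of neural networks. COLT.
- Hein, M., Andriushchenko, M., 2017. Formal guarantees on the robustness of a classifier against adversarial manipulation. NeurIPS.
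- Hoffman, J., Roberts, D. A., Yaida, S., 2019. Robust learning with Jacobian regularization. arXiv:1908.02729.
- Hsu, D., Kakade, S. M., Zhang, T., 2012. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.
- Jakubovitz, D., Giryes, R., 2018. Improving DNN robustness to adversarial attacks using Jacobian regularization. ECCV.
- Lei, Y., Dogan, Ü., Zhou, D.-X., Kloft, M., 2019. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Inform. Theory* 65.
- Lunk, Y., Krasnopolsky, A. Y., Garreau, D., Bungert, L., 2026. Explaining the saliency map sparsity of adversarially-trained neural networks. arXiv:2610.10666.
- Madry, A., Makelov, A., Schmidt, L., Tsipras, D., Vladu, A., 2018. Towards deep learning models resistant to adversarial attacks. ICLR.
- Mustafa, W., Lei, Y., Kloft, M., 2022. On the generalization analysis of adversarial learning. ICML.
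- Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Savin, O., 2007. Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations* 32.
- Srebro, N., Sridharan, K., Tewari, A., 2010. Smoothness, low noise and fast rates. NeurIPS.
- Veselý, L., Zajíček, L., 1989. Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* 289.
- Wei, C., Ma, T., 2020. Improved sample complexities for deep networks and robust classification via an all-layer margin. ICLR; arXiv:1910.04284.
- Wu, D., Li, X., 2024. Adversarially robust generalization theory via Jacobian regularization for deep neural networks. arXiv:2412.12449.
- Xiao, J., Sun, R., Long, Q., Su, W. J., 2024. Bridging the gap: Rademacher complexity in robust and standard generalization. COLT.
- Yin, D., Ramchandran, K., Bartlett, P. L., 2019. Rademacher complexity for adversarially robust generalization. ICML.
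- Zhang, L., Naitzat, G., Lim, L.-H., 2018. Tropical geometry of deep neural networks. ICML.
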